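# Optimal Task-Independent Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation drawn from one of $K$ distributions must be compressed to one of $n$ symbols before the downstream decision problem is known. For a task known in advance, the best worst-case loss has order $n^{-2/(K-1)}$. The standard guarantee for all tasks at once is only $n^{-1/(K-1)}$. We close this gap: the optimal worst-case loss over all priors and all bounded utilities, that is, Le Cam's deficiency, is $\Theta(n^{-2/(K-1)})$, with absolute constants for every $K$ and $n$. In geometric form, every distribution on the unit ball of $\mathbb R^d$ has one $n$-symbol quantizer whose Jensen gap is at most $9n^{-2/d}$ for all convex 1-Lipschitz functions. The quantizers are randomized in general and deterministic for atomless distributions. We also settle the one-pass version. Summarizing $m$ independent observations with loss $\varepsilon$ takes $\frac{K-1}{2}\log_2(m/\varepsilon)\pm O_K(1)$ bits of memory in the worst case, and the lower bound already holds for identifying the hypothesis.

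## 1. Introduction

Features, forecasts and channel outputs are often reduced to finitely many values before anyone acts on them. When the objective is known, the cost of this reduction is well understood. With $K$ hypotheses, the value of a decision problem is a convex function of the posterior, which has $d=K-1$ degrees of freedom. A Lipschitz convex function is approximated within $O_d(n^{-2/d})$ by $n$ tangent planes (Dudley, 1974; Bronshtein and Ivanov, 1975), so $n$ symbols lose $O_d(n^{-2/d})$. Quadratic loss shows that this exponent is the best possible (Graf and Luschgy, 2000).

Mutual information has received particular attention (Kurkoski and Yagi, 2014; Bhatt et al., 2021). For that objective, Tal (2017) proved a lower bound of order $n^{-2/d}$ and Gulcu et al. (2018) proved an upper bound of order $n^{-1/d}$. Kartowsky and Tal (2019) closed the gap.

A representation, however, is usually built before its uses are known. The classical measure of its quality over all uses is the deficiency (Blackwell, 1953; Le Cam, 1964), which van Rooyen and Williamson (2014) proposed as the criterion for generic feature learning. Related compression problems have been studied for long samples from smooth parametric families (Hayashi and Tan, 2018) and under the name of blind compression (Anshu et al., 2022). For arbitrary hypotheses, the standard construction rounds the posterior to a grid and loses $O_d(n^{-1/d})$. The obstacle to improving it is that value functions have kinks. A cell that straddles a kink loses in proportion to its diameter rather than its squared diameter, and the task may place its kinks after the cells are chosen. For $K=2$, binning by quantiles removes the obstacle. To our knowledge the gap has remained open for $K\ge3$.

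The same difficulty arises at every step when observations arrive in a stream and only $n$ memory states are available. Testing with finite memory goes back to Cover (1969) and Hellman and Cover (1970), and its finite-sample form was studied by Cover et al. (1976); Berg et al. (2024) give a survey. For the coin problem with $m$ tosses and bias of order $m^{-1/2}$, $\Omega(\log m)$ bits are necessary (Braverman et al., 2020, 2021). This determines the number of states up to a polynomial. We therefore ask: *how many symbols are needed to preserve every decision problem, offline and in one pass?*

We answer both parts, through the following contributions.

1. We show that a sketch of the multivariate quantile function preserves the expectations of all convex Lipschitz functions. This gives an explicit task-independent quantizer with loss $O(d^2n^{-2/d})$.

2. We remove the factor depending on the dimension by a fixed-point argument. The optimal worst-case deficiency lies between $\frac1{200}n^{-2/(K-1)}$ and $300\,n^{-2/(K-1)}$. The lower bound uses a single task, so in the worst case not knowing the task costs only an absolute constant factor.

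3. For streams of length $m$, we prove that the optimal worst-case deficiency is $\Theta_K(\min\{1,mn^{-2/(K-1)}\})$. This determines the number of memory states up to a factor depending only on $K$.

**Organization.** Section 2 defines the two measures of loss. Section 3 states the results and explains their ideas, and Section 4 lists the remaining questions. All proofs are in Appendix A.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The set $\{1,\dots,n\}$ is $[n]$, the all-ones vector is $\mathbf 1$, and total variation distance is $\mathrm{TV}$. The class of convex 1-Lipschitz functions on $\mathbb R^d$ is $\mathcal F$. Whenever there are $K$ hypotheses, $d=K-1$.

## 2. Preliminaries

**Quantizers.** An *$n$-quantizer* on a measurable space $\mathcal X$ is a family $Q=(Q_t)_{t\in[n]}$ of nonnegative measurable functions with sum 1. On input $X$ it outputs $T=t$ with probability $Q_t(X)$. No randomness is shared with the user of $T$. The quantizer is *deterministic* if the $Q_t$ are the indicators of a partition.

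**Deficiency.** An *experiment* is a tuple $\mathcal P=(P_1,\dots,P_K)$ of probability measures on $\mathcal X$. A *decoder* assigns a probability measure $D_t$ on $\mathcal X$ to each symbol $t$. The deficiency of $Q$ is
$$
\delta(\mathcal P,Q)=\inf_D\ \max_{i\in[K]}\ \mathrm{TV}\Big(P_i,\ \sum_tP_i(T=t)\,D_t\Big).
$$
A *task* consists of a prior on $[K]$, a set of actions and a utility $u(a,i)\in[0,1]$. Any decision rule for $X$ can be applied to the decoded sample. Hence replacing $X$ by $T$ lowers the optimal expected utility of every task by at most $\delta(\mathcal P,Q)$. Conversely, the deficiency is the supremum of these losses (Le Cam, 1964). We use only the first direction.

**Jensen gap.** For $X\sim\mu$ on $\mathbb B$, define
$$
J(\mu,Q)=\sup_{f\in\mathcal F}\ \mathbb E\big[f(X)-f(\mathbb E[X\mid T])\big].
$$
If $X$ is a posterior mean, then $\mathbb E[X\mid T]$ is the posterior mean after quantization. So $J$ is the largest loss of a decision maker whose utility is affine in the unknown vector, with slopes in $\mathbb B$.

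**Multivariate quantile function.** Let $U$ be uniform on $\mathbb B$. For every distribution $\mu$ on $\mathbb B$ there is $\psi\in\mathcal F$ with $\nabla\psi(U)\sim\mu$ (Brenier, 1991). The optimal transport map $\nabla\psi$ is the multivariate quantile function of $\mu$ (Chernozhukov et al., 2017). For $d=1$ it is the usual quantile function with its argument rescaled.

## 3. Task-Independent Quantization

### 3.1 Quantile Sketches for Convex Functions

On the line, a quantile summary replaces the quantile function by a step function (Greenwald and Khanna, 2001). In $\mathbb R^d$ we replace the potential $\psi$ by a maximum of tangent planes. The key fact is that an error in the potential controls all convex test functions, although the error in its gradient may be much larger.

**Proposition 1.** *Let $\psi,\psi'\in\mathcal F$ satisfy $\psi'\le\psi\le\psi'+\eta$ on $\mathbb B$. Then for every $f\in\mathcal F$,*
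$$
\big|\mathbb Ef(\nabla\psi(U))-\mathbb Ef(\nabla\psi'(U))\big|\le15d^2\eta .
$$

The proof, in Appendix A.1, uses the monotonicity of mixed volumes. Betke and McMullen (1983) prove a related approximation result for the ball by zonotopes.

**Definition 1.** Choose a subgradient $s(u)\in\partial\psi(u)$ for each $u\in\mathbb B$. Partition $2\mathbb B$ into at most $n$ sets of diameter at most $12n^{-1/d}$. For each set that contains a point of the form $u+s(u)$, keep one such $u$. Let $\psi_n$ be the maximum of the tangent planes $\psi(u)+\langle s(u),\cdot-u\rangle$ at the kept points. The *quantile sketch* $\nu_n$ is the law of $\nabla\psi_n(U)$.

The sketch has at most $n$ atoms. The map $u\mapsto u+s(u)$ is due to Minty (1962), and this choice of tangent planes is the functional form of the construction of Dudley (1974). To turn the sketch into a quantizer, couple $X\sim\mu$ with $Y\sim\nu_n$ so as to minimize $\mathbb E|Y-\mathbb E[X\mid Y]|$, and output the index of $Y$. This minimization is a convex program.

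**Proposition 2.** *The resulting $n$-quantizer satisfies $J(\mu,Q)\le1100\,d^2n^{-2/d}$. It suffices to solve the convex program within additive error $n^{-2/d}$.*

See Appendix A.2 for the proof.

**Comparison with sampling.** For $d\ge5$, the empirical measure of $n$ samples also matches all of $\mathcal F$ within $O_d(n^{-2/d})$ (Bronshtein, 1976; Domingo-Enrich et al., 2023). Our coupling step would convert it into a quantizer, which gives another route to the exponent in those dimensions. We have not seen this consequence noted. Sampling cannot beat $n^{-1/2}$, so it misses the optimal rate for $d\le3$.

### 3.2 Optimal Rates in Every Dimension

The factor $d^2$ can be removed.

**Theorem 1.** *Let $d,n\ge1$. Every distribution $\mu$ on $\mathbb B$ has an $n$-quantizer with*
$$
J(\mu,Q)\le9\,n^{-2/d}.
$$
*If $\mu$ is atomless, $Q$ can be taken deterministic. If $\mu$ is uniform on $\mathbb B$, every $n$-quantizer has $J(\mu,Q)\ge\frac16n^{-2/d}$.*

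Appendix A.3 contains the proof, whose idea is as follows. The Jensen gap of $f$ is at most the expected conditional covariance of $X$ and $g(X)$, where $g=\nabla f$. If we quantize $X+g(X)$ at resolution $r$, this covariance is $O(r^2)$. That protects against one $g$ only. With soft cells, however, the quantizer depends continuously on $g$, so some $g$ is the worst case for its own quantizer. That quantizer protects against every $g$. Soft cells and a fixed point were combined for a different purpose, deterministic calibration, by Kakade and Foster (2004).

Adapting the argument to the simplex, and including the prior in the fixed point, gives our main result.

**Theorem 2.** *Let $K\ge2$ and $n\ge1$. Every experiment $\mathcal P$ with $K$ hypotheses has an $n$-quantizer with*
$$
\delta(\mathcal P,Q)\le300\,n^{-2/(K-1)}.
$$
*If the $P_i$ are atomless, $Q$ can be taken deterministic. Conversely, there are an experiment and a single task on which every $n$-quantizer loses at least $\frac1{200}n^{-2/(K-1)}$.*

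We prove this in Appendix A.4.

**Representation size.** Deficiency $\varepsilon$ is always attainable with $\lceil(300/\varepsilon)^{(K-1)/2}\rceil$ symbols, and may require $(200\varepsilon)^{-(K-1)/2}$ symbols. The optimal length is therefore $\frac{K-1}2(\log_2(1/\varepsilon)\pm O(1))$ bits. Its leading term is half of that obtained by rounding the posterior to an $\varepsilon$-grid.

### 3.3 Streaming Quantization

**Definition 2.** An *$n$-state machine* reads $X_1,\dots,X_m$ in order. It starts in a fixed state $M_0$ and obtains $M_t\in[n]$ by applying an $n$-quantizer to $(M_{t-1},X_t)$, using fresh randomness. The quantizer may depend on $t$ and on the experiment. The output is $M_m$.

This is the read-once branching program model, in which only the state carried between observations is counted. A machine is itself an $n$-quantizer for the experiment $\mathcal P^m=(P_1^{\otimes m},\dots,P_K^{\otimes m})$. Compressing after each observation gives the following bound, proved in Appendix A.5.

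**Corollary 1.** *Every experiment with $K$ hypotheses has an $n$-state machine whose deficiency for $\mathcal P^m$ is at most $300\,m\,n^{-2/(K-1)}$. If the $P_i$ are atomless, the machine can be taken deterministic.*

One might hope to avoid the factor $m$ by buffering, or by compressing in a hierarchy of levels. This is impossible, even for the task of naming the true hypothesis.

**Theorem 3.** *For every $K\ge2$ there is $c_K>0$ such that the following holds for all $m\ge2$ and $n\ge1$. Let $\theta_0=0$, let $\theta_1,\dots,\theta_d$ be the standard basis of $\mathbb R^d$, and let $P_i=\mathcal N(\theta_i/m,I/m)$ for $0\le i\le d$. Under the uniform prior, any guess of $i$ from the output of an $n$-state machine has error probability at least*
$$
p^*+c_K\min\{1,\ m\,n^{-2/(K-1)}\},
$$
*where $p^*$ is the Bayes error given all $m$ observations.*

The proof is in Appendix A.6. Its main step shows that an accurate machine cannot keep its log-likelihood vector concentrated on a small set. The law of this vector solves a heat equation whose source term records the discarded information. A weak-type estimate then shows that its density stays close to the heat kernel on most of space-time. Consequently a constant fraction of the steps must round a well-spread distribution to $n$ points.

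**Memory complexity.** For $\varepsilon<c_K$, Corollary 1 and Theorem 3 show that $\Theta_K((m/\varepsilon)^{(K-1)/2})$ states are necessary and sufficient in the worst case. This holds both for deficiency $\varepsilon$ and for excess error $\varepsilon$ in $K$-ary hypothesis testing.

## 4. Conclusion

We determined the worst-case loss of task-independent quantization up to absolute constants, and that of its one-pass version up to constants depending on $K$. In both settings, serving every task has the same worst-case rate as serving one. Three questions remain. The fixed-point proofs give no efficient algorithm, while the construction by convex programs loses a factor $d^2$. We do not know whether the same bounds hold for deterministic quantizers in the presence of atoms. Finally, we have not determined how the constant in Theorem 3 depends on $K$.

## References

- A. Anshu, D. Leung, D. Touchette. Incompressibility of classical distributions. *IEEE Trans. Inf. Theory*, 2022.
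- T. Berg, O. Ordentlich, O. Shayevitz. Statistical inference with limited memory: a survey. *IEEE J. Sel. Areas Inf. Theory*, 2024.
- U. Betke, P. McMullen. Estimating the sizes of convex bodies from projections. *J. London Math. Soc.*, 1983.
- A. Bhatt, B. Nazer, O. Ordentlich, Y. Polyanskiy. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
- M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- E. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
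- V. Chernozhukov, A. Galichon, M. Hallin, M. Henry. Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.*, 2017.
- T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.
- T. Cover, M. Freedman, M. Hellman. Optimal finite memory learning algorithms for the finite sample problem. *Information and Control*, 1976.
- C. Domingo-Enrich, Y. Schiff, Y. Mroueh. Learning with stochastic orders. *ICLR*, 2023.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.
- E. Fabes, N. Rivière. Singular integrals with mixed homogeneity. *Studia Math.*, 1966.
- K. Fan. A minimax inequality and applications. *Inequalities III*, 1972.
- N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 2017.
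- S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
- M. Greenwald, S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.
- T. Gulcu, M. Ye, A. Barg. Construction of polar codes for arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory*, 2018.
- M. Hayashi, V. Tan. Minimum rates of approximate sufficient statistics. *IEEE Trans. Inf. Theory*, 2018.
- M. Hellman, T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- B. F. Jones. A class of singular integrals. *Amer. J. Math.*, 1964.
- S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.
- A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Trans. Inf. Theory*, 2019.
- B. Kurkoski, H. Yagi. Quantization of binary-input discrete memoryless channels. *IEEE Trans. Inf. Theory*, 2014.
- L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.
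- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, 2014.
- B. van Rooyen, R. Williamson. Le Cam meets LeCun: deficiency and generic feature learning. arXiv preprint, 2014.

## Appendix A. Proofs

We use five published results.

**(F1) Mixed volumes** (Schneider, 2014, Section 5.1). Let $G\subset\mathbb R^{d+1}$ be nonempty, compact and convex, with support function $h_G$. For a convex body $L\subset\mathbb R^{d+1}$ with outer unit normal $\mathbf n_L$, put $\mathrm{Per}_G(L)=\int_{\partial L}h_G(\mathbf n_L)\,d\mathcal H^d$. This is $d+1$ times the mixed volume $V(L,\dots,L,G)$. In particular it is nonnegative, nondecreasing in $L$ under inclusion, and homogeneous of degree $d$ in $L$.

**(F2) Weak transport duality** (Gozlan et al., 2017). For distributions $\mu,\nu$ on $\mathbb B$, the infimum of $\mathbb E|Y-\mathbb E[X\mid Y]|$ over couplings of $X\sim\mu$ and $Y\sim\nu$ equals $\sup_{f\in\mathcal F}(\int f\,d\nu-\int f\,d\mu)$.

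**(F3) Minimax inequality** (Fan, 1972). Let $\mathcal C$ be a nonempty compact convex subset of a Euclidean space. Let $\Phi:\mathcal C\times\mathcal C\to\mathbb R$ be continuous, and affine in its second argument. Then some $c^*\in\mathcal C$ satisfies $\max_c\Phi(c^*,c)\le\max_c\Phi(c,c)$.

**(F4) Purification** (Dvoretzky et al., 1951). Given finitely many finite atomless measures $\mu_i$ and an $n$-quantizer $Q$, there is a measurable partition $(A_t)_{t\in[n]}$ with $\mu_i(A_t)=\int Q_t\,d\mu_i$ for all $i,t$.

**(F5) Parabolic weak-type estimate** (Jones, 1964; Fabes and Rivière, 1966). Let $\gamma_s$ be the density of $\mathcal N(0,sI)$ on $\mathbb R^d$ for $s>0$, and put $\gamma_s=0$ for $s\le0$. Let $*$ denote convolution in $(s,x)$. For $g\in C_c^\infty(\mathbb R^{1+d})$, spatial derivatives $\partial_i,\partial_j$ and $a>0$,
$$
\mathrm{Leb}\{|\partial_i\partial_j(\gamma*g)|>a\}\le C_d\|g\|_1/a .
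$$

We also use the volume bound that $\mathbb B$ is covered by at most $(1+2/r)^d$ open balls of radius $r$. Throughout, $N=n^{1/d}$. If $N>3$, the ball $2\mathbb B$ is therefore covered by $n$ open balls of radius $4/(N-1)<6/N$. If $N\le3$, its own radius is at most $6/N$. In particular, the partition in Definition 1 exists.

### A.1 Proof of Proposition 1

The left side is at most 2, so we may assume $\eta\le1/d$. Subtracting constants, we may also assume $\psi(0)=0$ and $f(0)=0$. Define
$$
L=\{(u,t):u\in\mathbb B,\ \psi(u)-2\le t\le1\},
$$
and define $L'$ in the same way from $\psi'$. The body $L$ contains the unit ball of $\mathbb R^{d+1}$, and every point of $L'$ is within distance $\eta$ of $L$. Hence
$$
L\subset L'\subset L+\eta L=(1+\eta)L. \tag{1}
$$

Let $G$ be the closed convex hull of the points $(a,\langle a,x\rangle-f(x))$ with $x\in\mathbb B$ and $a\in\partial f(x)$. Then $G\subset\mathbb B\times[0,2]$, and $h_G(y,-1)=f(y)$ for $y\in\mathbb B$.

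Let $\omega$ be the volume of $\mathbb B$, so that its boundary has measure $d\omega$. On the bottom of $L$, the outer normal times the area element is $(\nabla\psi(u),-1)\,du$. Adding the contributions of the bottom, the top and the side gives
$$
\mathrm{Per}_G(L)=\omega\,\mathbb Ef(\nabla\psi(U))+\omega\,h_G(0,1)+\int_{\partial\mathbb B}h_G(u,0)\,(3-\psi(u))\,d\mathcal H^{d-1}(u). \tag{2}
$$
The same formula holds for $L'$ and $\psi'$.

By (2), $\mathrm{Per}_G(L)\le(3+4d)\omega\le7d\omega$. By (1) and (F1),
$$
0\le\mathrm{Per}_G(L')-\mathrm{Per}_G(L)\le\big((1+\eta)^d-1\big)7d\omega\le14d^2\eta\,\omega .
$$
The middle terms of (2) agree for the two bodies, and the last terms differ by at most $d\eta\omega$. So the first terms differ by at most $15d^2\eta\omega$. ∎

### A.2 Proof of Proposition 2

Clearly $\psi_n\in\mathcal F$ and $\psi_n\le\psi$. Fix $u\in\mathbb B$, and let $u'$ be the point kept for the set containing $u+s(u)$. By convexity and the inequality $\langle a,b\rangle\le|a+b|^2/4$,
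$$
\psi(u)-\psi_n(u)\le\psi(u)-\psi(u')-\langle s(u'),u-u'\rangle\le\langle s(u)-s(u'),u-u'\rangle\le36N^{-2}.
$$
Proposition 1 gives $|\int f\,d\mu-\int f\,d\nu_n|\le540d^2N^{-2}$ for all $f\in\mathcal F$. By (F2), the chosen coupling has $\mathbb E|Y-\mathbb E[X\mid Y]|\le541d^2N^{-2}$. Therefore, for every $f\in\mathcal F$,
$$
\mathbb Ef(X)-\mathbb Ef(\mathbb E[X\mid Y])\le\big(\mathbb Ef(X)-\mathbb Ef(Y)\big)+\mathbb E\big|Y-\mathbb E[X\mid Y]\big|\le1100\,d^2N^{-2}.\qquad∎
$$

### A.3 Proof of Theorem 1

**A covariance form.** Suppose that $X$ takes finitely many values. For real functions $a,b$ of $X$ and a quantizer $Q$, put
$$
\Gamma_Q(a,b)=\mathbb E\,\mathrm{Cov}(a,b\mid T)=\mathbb E[ab]-\sum_t\frac{\mathbb E[aQ_t]\,\mathbb E[bQ_t]}{\mathbb E Q_t},
$$
with $0/0=0$. The $t$-th fraction is at most $\|a\|_\infty\|b\|_\infty\mathbb EQ_t$ in absolute value, so $\Gamma$ is jointly continuous in $(Q,a,b)$. For fixed $Q$ it is a positive semidefinite symmetric bilinear form. Hence
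$$
\Gamma_Q(a,b)\le\tfrac14\Gamma_Q(a+b,a+b)=\tfrac14\,\mathbb E\,\mathrm{Var}(a+b\mid T). \tag{3}
$$

**Finite support.** If $N\le3$, a constant quantizer suffices for any $\mu$, because its gap is at most $\mathbb E|X-\mathbb EX|\le1$. So let $N>3$, and first suppose that $\mu$ has finite support $\mathcal X$. Cover $2\mathbb B$ by $n$ open balls of radius $r=4/(N-1)$. Let $(\varphi_t)$ be a continuous partition of unity on $2\mathbb B$ subordinate to this cover.

Let $\mathcal C$ be the set of all maps $g:\mathcal X\to\mathbb B$. For $g,g'\in\mathcal C$ define
$$
Q^g_t(x)=\varphi_t(x+g(x)),\qquad \Phi(g,g')=\sum_{j=1}^d\Gamma_{Q^g}(g'_j,X_j).
$$
The function $\Phi$ is continuous, and linear in $g'$. Given the output of $Q^g$, the vector $X+g(X)$ lies in a fixed ball of radius $r$. So (3) gives $\Phi(g,g)\le r^2/4$. By (F3), some $Q=Q^{g^*}$ satisfies
$$
\mathbb E\big\langle g(X),\,X-\mathbb E[X\mid T]\big\rangle=\Phi(g^*,g)\le\frac4{(N-1)^2}\qquad\text{for all }g\in\mathcal C.
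$$
Given $f\in\mathcal F$, choose $g(x)\in\partial f(x)$. Convexity gives $f(X)-f(\mathbb E[X\mid T])\le\langle g(X),X-\mathbb E[X\mid T]\rangle$. Hence $J(\mu,Q)\le4/(N-1)^2<9/N^2$.

**General distributions.** Let $S$ be the index of the cell containing $X$ in a finite partition of $\mathbb B$ into sets of diameter at most $\eta$. Apply the finite case to $\bar X=\mathbb E[X\mid S]$. Then $|X-\bar X|\le\eta$ and $\mathbb E[X\mid T]=\mathbb E[\bar X\mid T]$. So the gap is at most $4/(N-1)^2+\eta$, which is at most $9/N^2$ for small $\eta$.

The gap depends only on the masses and centroids of the $n$ outputs. If $\mu$ is atomless, apply (F4) to $\mu$ and the measures $(1+x_j)\,\mu(dx)$. This gives a deterministic quantizer with the same masses and centroids.

**Lower bound.** This is the classical volume argument. Take $f\in\mathcal F$ equal to $|x|^2/2$ on $\mathbb B$. Its gap is $\frac12\mathbb E|X-\mathbb E[X\mid T]|^2$. For uniform $X$, the probability of lying within distance $s$ of one of the $n$ centroids is at most $ns^d$. So the gap is at least
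$$
\frac12\int_0^{1/N}2s\,(1-ns^d)\,ds=\frac{d}{2(d+2)}N^{-2}\ge\frac16N^{-2}.\qquad∎
$$

### A.4 Proof of Theorem 2

Let $\rho=\frac1K\sum_iP_i$ and $\ell_i=dP_i/d\rho$, so that $\ell_i\ge0$ and $\sum_i\ell_i=K$. Expectations are taken with $X\sim\rho$. Since $\delta\le1$, we may assume $N^2>300$ for the upper bound. We first treat a finite $\mathcal X$.

**Deficiency as a covariance.** Given $Q$, let $D_t$ be the conditional law of $X\sim\rho$ given $T=t$, and put $\widehat P_i=\sum_tP_i(T=t)D_t$. Since $P_i(T=t)=\mathbb E[\ell_iQ_t]$, every function $a$ satisfies
$$
\int a\,dP_i-\int a\,d\widehat P_i=\Gamma_Q(a,\ell_i),
$$
where $\Gamma$ is the form from Appendix A.3. Let $\mathcal C$ be the polytope of pairs $(\lambda,g)$ in which $\lambda$ is a probability vector on $[K]$ and $g:\mathcal X\to\mathbb R^K$ satisfies $0\le g_i(x)\le\lambda_i$. Then
$$
\delta(\mathcal P,Q)\le\max_i\mathrm{TV}(P_i,\widehat P_i)=\max_{(\lambda,g)\in\mathcal C}\ \sum_i\Gamma_Q(g_i,\ell_i). \tag{4}
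$$

**A cover of the simplex.** Let $\Sigma=\{z\in\mathbb R^K:z\ge0,\ \sum_iz_i=3K\}$, and set
$$
q=\lfloor d(N/e-1)\rfloor,\qquad r=3K/q.
$$
For each nonnegative integer vector $v$ with sum $q$, consider the open cube $\{z:|z-rv|_\infty<r\}$. These cubes cover $\Sigma$, because the non-integer entries of $z/r$ can be rounded up or down while preserving the sum. Their number is
$$
\binom{q+d}{d}\le\Big(\frac{e(q+d)}d\Big)^d\le n .
$$
Let $(\varphi_t)$ be a continuous partition of unity on $\Sigma$ subordinate to this cover.

**The quantizer attached to $(\lambda,g)$.** Put $w_i=\lambda_i+1/K$, so that $\sum_iw_i=2$, and define
$$
b(x)=\frac{\sum_ig_i(x)/w_i}{\sum_i1/w_i},\qquad Z_i(x)=\ell_i(x)+\frac{g_i(x)-b(x)}{w_i}+2 .
$$
The numerator of $b$ is at most $K$, and its denominator is at least $K^2/2$ by Cauchy–Schwarz. So $b\le2/K\le2w_i$, which gives $Z_i\ge0$. The definition of $b$ gives $\sum_iZ_i=3K$. Thus $Z(x)\in\Sigma$, and
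$$
Q^{\lambda,g}_t(x)=\varphi_t(Z(x))
$$
is an $n$-quantizer that depends continuously on $(\lambda,g)$.

Write $Q=Q^{\lambda,g}$. Since $\sum_i\ell_i$ is constant, $\sum_i\Gamma_Q(b,\ell_i)=0$. Given $T$, each $Z_i$ lies within $r$ of a constant. Therefore (3) yields
$$
\sum_i\Gamma_Q(g_i,\ell_i)=\sum_iw_i\,\Gamma_Q\Big(\frac{g_i-b}{w_i},\ell_i\Big)\le\frac14\sum_iw_i\,\mathbb E\,\mathrm{Var}(Z_i\mid T)\le\frac{r^2}2. \tag{5}
$$

**The fixed point.** Apply (F3) to $\Phi((\lambda,g),(\lambda',g'))=\sum_i\Gamma_{Q^{\lambda,g}}(g'_i,\ell_i)$. By (4) and (5), some quantizer has deficiency at most $r^2/2$. Using $K\le2d$, $q\ge d(N/e-2)$ and $N^2>300$, we obtain
$$
\frac{r^2}2\le\frac{18e^2}{(N-2e)^2}\le\frac{290}{N^2}.
$$

**General sample spaces.** Let $S$ be a finite-valued statistic such that every $\ell_i$ varies by at most $\eta=10/N^2$ on each level set of $S$. The decoder $\rho(\cdot\mid S)$ reconstructs $P_i$ as the measure with density $\mathbb E[\ell_i\mid S]$, which is within $\eta$ of $P_i$ in total variation. Apply the finite case to the laws of $S$, and compose the two quantizers and the two decoders. Markov kernels do not increase total variation, so the deficiency is at most $290/N^2+\eta=300/N^2$.

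The deficiency depends on $Q$ only through the numbers $P_i(T=t)$. Hence (F4) gives a deterministic quantizer in the atomless case.

**Lower bound.** Let $\mathcal X=\{x\in[-1,1]^K:\sum_ix_i=0\}$. Let $\zeta_1,\dots,\zeta_d$ be independent and uniform on $[-1,1]$, and put $\zeta_0=\zeta_K=0$. Let $\rho$ be the law of the vector with entries $X_i=(\zeta_i-\zeta_{i-1})/2$. Define $P_i(dx)=(1+x_i)\rho(dx)$. These are probability measures with average $\rho$.

Take the uniform prior, the action set $\mathcal X$ and the utility $u(a,i)=a_i-|a|^2/(2K)\in[-\frac32,1]$. Given $X=x$, the expected utility of $a$ is
$$
\frac1K\sum_i(1+x_i)\,u(a,i)=\frac{|x|^2-|x-a|^2}{2K}.
$$
So observing $T$ in place of $X$ loses $\mathcal E/(2K)$, where $\mathcal E=\mathbb E|X-\mathbb E[X\mid T]|^2$.

The vector $X'=(X_1,\dots,X_d)$ is the image of $(\zeta_1,\dots,\zeta_d)$ under a triangular map of determinant $2^{-d}$. It is therefore uniform on a set of volume 1, and its differential entropy is 0. Since $I(X';T)\le\log n$ and Gaussians maximize entropy for a given second moment,
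$$
-\log n\le h(X'\mid T)\le\frac d2\log\frac{2\pi e\,\mathcal E}d .
$$
Thus $\mathcal E\ge dN^{-2}/(2\pi e)$. Rescaling the utility to $[0,1]$ multiplies the loss by $2/5$. As $d/(2K)\ge1/4$, the loss is at least $N^{-2}/(20\pi e)\ge N^{-2}/200$. ∎

### A.5 Proof of Corollary 1

Let $\delta=300N^{-2}$. Once the first $t-1$ transitions are fixed, the laws of $(M_{t-1},X_t)$ form an experiment with $K$ hypotheses. It is atomless if the $P_i$ are. Choose the $t$-th transition by Theorem 2, whose proof also supplies a decoder with error at most $\delta$.

Suppose inductively that a decoder $R_{t-1}$ maps $M_{t-1}$ to a sample whose law is within $(t-1)\delta$ of $P_i^{\otimes(t-1)}$, under each hypothesis $i$. Define $R_t$ by decoding $M_t$ to a pair $(M',X')$ and then applying $R_{t-1}$ to $M'$. Under hypothesis $i$, the law of $(M',X')$ is within $\delta$ of $\mathrm{Law}_i(M_{t-1})\otimes P_i$. By the triangle inequality, the output of $R_t$ is within $t\delta$ of $P_i^{\otimes t}$. ∎

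### A.6 Proof of Theorem 3

All expectations are under hypothesis 0, and constants may depend on $d$. Realize the observations as the increments $X_t=W_{t/m}-W_{(t-1)/m}$ of a standard Brownian motion in $\mathbb R^d$, independent of the machine's randomness. Put $Y_s=W_s-\frac s2\mathbf 1$. Then $Y_{t/m}$ is the vector of log-likelihood ratios of $(X_1,\dots,X_t)$ for hypotheses $1,\dots,d$ against hypothesis 0.

Let $L_t\in\mathbb R^d$ be the corresponding vector for the state $M_t$. It is finite because the hypotheses are mutually absolutely continuous. It takes at most $n$ values, and $L_0=0$. The corresponding vector for $(M_{t-1},X_t)$ is
$$
A_t=L_{t-1}+Y_{t/m}-Y_{(t-1)/m}.
$$
Likelihood ratios of a statistic are conditional expectations, so for $i\in[d]$,
$$
\mathbb E[e^{A_{t,i}}\mid M_t]=\mathbb E[e^{Y_{t/m,i}}\mid M_t]=e^{L_{t,i}}. \tag{6}
$$
Let $\tau=\lfloor m/2\rfloor$ and $\sigma=\tau/m\in[\frac13,\frac12]$.

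**Step 1: the excess error is a sum of rounding losses.** Give every vector in $\mathbb R^d$ an extra zeroth coordinate equal to 0. For $s\in[0,1]$, let $G$ be an independent vector distributed as $Y_1-Y_s$, and define
$$
V_s(y)=\mathbb E\max_{0\le i\le d}e^{y_i+G_i},\qquad R_s(y,y')=\mathbb E\Big[\max_{0\le i\le d}e^{y_i+G_i}-e^{y_I+G_I}\Big]\ge0 .
$$
Here $I$ is the first index that maximizes $y'_i+G_i$.

The Bayes success probability is $V_0(0)/K$, and that of the machine is at most $\mathbb EV_1(L_m)/K$. It therefore suffices to bound $\Delta=V_0(0)-\mathbb EV_1(L_m)$ from below.

For fixed $y'$, the subtracted term in $R_s(y,y')$ is linear in $(e^{y_i})_i$, and it equals $V_s(y')$ when $y=y'$. So (6) gives
$$
\mathbb ER_s(A_t,L_t)=\mathbb EV_s(A_t)-\mathbb EV_s(L_t),
$$
and likewise with $Y_{t/m}$ in place of $A_t$. Independence of increments gives $\mathbb EV_{t/m}(A_t)=\mathbb EV_{(t-1)/m}(L_{t-1})$ and $\mathbb EV_\sigma(Y_\sigma)=V_0(0)$. Telescoping, we obtain
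$$
\Delta=\sum_{t=1}^m\mathbb ER_{t/m}(A_t,L_t),\qquad \mathbb ER_\sigma(Y_\sigma,L_\tau)=\sum_{t=1}^\tau\mathbb ER_{t/m}(A_t,L_t)\le\Delta. \tag{7}
$$

**Step 2: rounding has a quadratic cost.** We claim that for every $B>0$ there is $c(B)>0$ such that
$$
R_s(y,y')\ge c(B)\min\{1,|y-y'|_\infty\}^2\qquad\text{for }s\le\tfrac12,\ |y|_\infty\le B,\ y'\in\mathbb R^d. \tag{8}
$$
Assume $y\ne y'$, and put $r=\min\{1,|y-y'|_\infty\}$ and $z=y-y'$. Let $i$ maximize and $j$ minimize $z_k$ over $0\le k\le d$. Since $z_0=0$, we have $z_i-z_j\ge r$. Put $H=y+G$ and consider the event
$$
H_i-H_j\in(r/2,r),\qquad H_k-H_j\in(-1,0)\quad\text{for all }k\notin\{i,j\}.
$$
On this event, $j$ uniquely maximizes $y'_k+G_k=H_k-z_k$, so $I=j$. Since $H_0=0$, we also have $|H_j|\le1$ and $|H|_\infty\le2$. The integrand of $R_s$ is thus at least $e^{H_i}-e^{H_j}\ge r/(2e)$.

The linear map $(H_1,\dots,H_d)\mapsto(H_k-H_j)_{k\ne j}$ has determinant $\pm1$. So the event corresponds to a subset of $[-2,2]^d$ of volume $r/2$. On this cube the density of $H$ is bounded below in terms of $B$ and $d$, because $H$ is Gaussian with bounded mean and covariance $(1-s)I$, where $\frac12\le1-s\le1$. This proves (8).

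**Step 3: an accurate machine discards little information.** Put $\xi_t=A_t-L_t$ and $\Lambda(u)=e^u-1-u\ge0$, and let
$$
\kappa=\sum_{t=1}^\tau\sum_{i=1}^d\mathbb E\Lambda(\xi_{t,i}).
$$
We claim that for every $\kappa_0>0$ there is $\Delta_0>0$, depending only on $\kappa_0$ and $d$, such that
$$
\Delta\le\Delta_0\ \Longrightarrow\ \kappa\le\kappa_0. \tag{9}
$$

By (6), $\mathbb E[e^{\xi_{t,i}}\mid M_t]=1$, so $\mathbb E\Lambda(\xi_{t,i})=-\mathbb E\xi_{t,i}$. Moreover $\sum_{t\le\tau}\xi_t=Y_\sigma-L_\tau$. Hence $\kappa\le d\,\mathbb E\zeta$, where $\zeta=|Y_\sigma-L_\tau|_\infty$.

We have $\mathbb Ee^{L_{\tau,i}}=\mathbb Ee^{Y_{\sigma,i}}=1$. By (6) and Jensen's inequality, $\mathbb Ee^{-L_{\tau,i}}\le\mathbb Ee^{-Y_{\sigma,i}}\le e$. It follows that $\mathbb E\zeta^2\le C$. For $\eta\in(0,1)$ and $B>0$, Cauchy–Schwarz together with (7) and (8) gives
$$
\mathbb E\zeta\le\eta+\sqrt{C\,\mathbb P(\zeta>\eta)},\qquad \mathbb P(\zeta>\eta)\le\mathbb P(|Y_\sigma|_\infty>B)+\frac{\Delta}{c(B)\eta^2}.
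$$
Choosing $\eta$ small, then $B$ large, then $\Delta_0$ small proves (9).

**Step 4: the log-likelihood vector stays spread out.** Remove the drift by setting $b_t=L_t+\frac t{2m}\mathbf 1$, so that
$$
b_{t-1}+X_t=b_t+\xi_t. \tag{10}
$$
For $t\le\tau$ and $s\in(\frac{t-1}m,\frac tm)$, let $p_s$ be the density of
$$
S_s=b_{t-1}+W_s-W_{(t-1)/m}.
$$
Thus $p_s(x)=\mathbb E\gamma_{s-(t-1)/m}(x-b_{t-1})$. For $1\le k<t$, the semigroup property and (10) give
$$
\mathbb E\gamma_{s-(k-1)/m}(x-b_{k-1})=\mathbb E\gamma_{s-k/m}(x-b_k-\xi_k).
$$
Telescoping, and recalling that $\gamma$ vanishes at negative times,
$$
\gamma_s(x)-p_s(x)=\sum_{k=1}^{\tau}\mathbb E\big[\gamma_{s-k/m}(x-b_k-\xi_k)-\gamma_{s-k/m}(x-b_k)\big]. \tag{11}
$$

Fix $k$, write $\phi(y)=\gamma_{s-k/m}(x-y)$, and drop the index $k$. Coordinatewise, $\xi=(e^\xi-\mathbf 1)-\Lambda(\xi)$. The vector $b$ is a function of $M_k$, and $\mathbb E[e^\xi-\mathbf 1\mid M_k]=0$. So the $k$-th summand of (11) equals
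$$
\mathbb E\big[\phi(b+\xi)-\phi(b)-\langle\nabla\phi(b),\xi\rangle\big]-\mathbb E\langle\nabla\phi(b),\Lambda(\xi)\rangle .
$$
Write the expression in square brackets as
$$
\begin{cases}
\displaystyle\int_0^1(1-u)\,\xi^\top\nabla^2\phi(b+u\xi)\,\xi\,du&\text{if }|\xi|_\infty\le1,\\[2ex]
\displaystyle\int_0^1\langle\nabla\phi(b+u\xi)-\nabla\phi(b),\xi\rangle\,du&\text{otherwise.}
\end{cases}
$$
Since $\Lambda(u)\ge\frac13\min\{u^2,|u|\}$, every coefficient of a derivative of $\phi$ in these formulas is at most $3\sum_i\Lambda(\xi_i)$ in absolute value. The coefficients and the points of evaluation do not depend on $(s,x)$. Therefore (11) takes the form
$$
\gamma-p=\sum_i(\partial_i\gamma)*\alpha_i+\sum_{i,j}(\partial_i\partial_j\gamma)*\beta_{ij}, \tag{12}
$$
where $\alpha_i,\beta_{ij}$ are signed measures on $\mathbb R^{1+d}$ of total variation norm at most $C\kappa$. They are supported on the time slices $s\in\{1/m,\dots,\tau/m\}$.

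The first sum in (12) has $L^1$ norm at most $C\kappa$ on $(0,\sigma)\times\mathbb R^d$, because $\|\partial_i\gamma_s\|_1\le s^{-1/2}$.

For the second sum, truncate and mollify $\beta_{ij}$. This gives functions $g_l\in C_c^\infty$ with $\|g_l\|_1\le\|\beta_{ij}\|$, supported within $1/l$ of the slices. Fix $(s,x)$ off the slices. The kernel $(s',x')\mapsto\partial_i\partial_j\gamma_{s-s'}(x-x')$ is bounded and uniformly continuous near the slices, so $\partial_i\partial_j(\gamma*g_l)(s,x)$ converges to $((\partial_i\partial_j\gamma)*\beta_{ij})(s,x)$. By Fatou's lemma, (F5) therefore holds with $\beta_{ij}$ in place of $g$.

Combining this with Markov's inequality for the first sum, we obtain for every $a>0$
$$
\mathrm{Leb}\{(s,x)\in(0,\sigma)\times\mathbb R^d:\ |\gamma_s(x)-p_s(x)|>a\}\le C_1\kappa/a. \tag{13}
$$

Choose $a>0$, depending only on $d$, such that $\gamma_s(x)\ge2a$ on $(\frac16,\frac13)\times[0,1]^d$. Put $\kappa_0=a/(24C_1)$, and take $\Delta_0$ from (9). If $\Delta>\Delta_0$, the theorem holds. So assume $\Delta\le\Delta_0$. The right side of (13) is then at most $1/24$.

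Call a time $s\in(\frac16,\frac13)$ off the slices *good* if $\{x\in[0,1]^d:p_s(x)\ge a\}$ has volume at least $\frac12$. By Fubini's theorem, the good times have measure at least $\frac16-\frac1{12}=\frac1{12}$. Hence at least $m/12$ of the intervals $(\frac{t-1}m,\frac tm)$ with $t\le\tau$ contain a good time.

**Step 5: each such interval costs $n^{-2/d}$.** Fix such an interval and a good time $s$ in it. By (10),
$$
b_t+\xi_t=S_s+(W_{t/m}-W_s).
$$
The Brownian increment is independent of $S_s$, and its norm is at most $\sqrt{2d}$ with probability at least $\frac12$. Condition on such a value of the increment.

Let $r=\frac12(4n)^{-1/d}$. The vector $b_t$ has at most $n$ possible values, and the cubes of side $2r$ centered at them have total volume at most $\frac14$. Since $s$ is good, with conditional probability at least $a/4$ we have $S_s\in[0,1]^d$ while $b_t+\xi_t$ lies outside all these cubes.

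Thus, with probability at least $a/8$, both $|\xi_t|_\infty\ge r$ and $|A_t|_\infty\le B:=2+\sqrt{2d}$ hold. By (7) and (8),
$$
\Delta\ge\frac m{12}\cdot\frac a8\cdot c(B)\,r^2=c'\,m\,n^{-2/d}.
$$

In every case $\Delta\ge\min\{\Delta_0,c'mn^{-2/d}\}$, and the excess error probability is at least $\Delta/K$. ∎
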